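# A short proof of an existence criterion for equilibrium problems with the finite solvability property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaj, Castellani and Giuli proved an existence theorem for equilibrium problems on compact convex subsets of Hausdorff topological vector spaces. It assumes the finite solvability property on finite dimensional sections, together with closedness and generalized monotonicity conditions, and it needs no quasiconvexity. This note gives a short proof of that theorem. On each section, one application of the classical KKM lemma to finite unions of closed sets replaces both the construction of an upper semicontinuous mapping and Kakutani's theorem. One of the five original assumptions is never used and can be dropped. We also deduce Brouwer's theorem from the criterion, so the topological tool we use is no stronger than the result itself.

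**Keywords** Equilibrium problem · Finite solvability property · KKM lemma · Generalized monotonicity

## 1 Introduction

Variational inequalities, saddle point problems and noncooperative games can all be written as equilibrium problems, so an existence criterion for the latter serves many models at once. The basic criterion is the minimax inequality of Fan (1972), which requires the bifunction to be quasiconvex in its second variable. Brézis et al. (1972) relaxed Fan's continuity assumption by solving the problem on finite dimensional sections and passing to the limit.

More recently, Cotrina and Svensson (2021) obtained existence results from a finite intersection property for bifunctions. Balaj et al. (2023) weakened this to the finite solvability property, and their main result (Theorem 3 of that paper) uses it to dispense with quasiconvexity. Their proof is the only earlier one known to us. On each section it builds set-valued mappings with a gluing lemma of Mehta et al. (1997), intersects them, takes convex hulls, checks that upper semicontinuity survives these operations, and applies Kakutani's fixed point theorem.

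We show that none of these steps is needed. If the problem has no solution on a section, that section is covered by finitely many closed sets $B_i$, with $f(\cdot,y_i)<0$ on $B_i$ for suitable points $y_i$. Consider the sets

$$K(z)=\bigcup\{B_i : f(y_i,z)>0\}.$$

One assumption of the theorem makes $K$ a KKM mapping, while finite solvability prevents its values from having a common point. The values are closed by construction, so the closedness that Balaj et al. require in the second variable plays no role.

Section 2 fixes the notation and recalls the KKM lemma with its proof. Section 3 proves the theorem and records some consequences of the argument. Section 4, which is not needed for the proof, relates the theorem to Brouwer's.

## 2 Preliminaries

Let $X$ be a nonempty convex subset of a real Hausdorff topological vector space, and let $f:X\times X\to\mathbb R$. The equilibrium problem is

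$$\text{find } x_0\in X \text{ such that } f(x_0,y)\ge 0,\ \forall y\in X. \tag{EP}$$

A *section* of $X$ is a nonempty set $X\cap V$, where $V$ is a finite dimensional subspace. Such a subspace is closed and carries the Euclidean topology. Hence the sections of a compact convex set are compact and convex. A set is *finitely closed* if it meets every finite dimensional subspace in a closed set. Finite subsets are always understood to be nonempty.

A set-valued mapping $K:X\rightrightarrows X$ is a *KKM mapping* if $\operatorname{conv}A\subseteq\bigcup_{a\in A}K(a)$ for every finite $A\subseteq X$. Our only tool is the lemma of Knaster et al. (1929), in the form given by Fan (1961). We include its standard derivation (see Dugundji and Granas 1978) from Brouwer's theorem, which states that a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point.

**Lemma 1** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $K:X\rightrightarrows X$ be a KKM mapping with closed values. Then $\bigcap_{z\in X}K(z)\ne\emptyset$.*

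**Proof** Otherwise, by compactness, $\bigcap_{a\in A}K(a)=\emptyset$ for some finite $A\subseteq X$. For $x\in\operatorname{conv}A$, let $d_a(x)$ be the Euclidean distance from $x$ to the closed set $K(a)\cap\operatorname{conv}A$, which contains $a$. Then $\sum_a d_a>0$, and the continuous self-map $x\mapsto\sum_a d_a(x)\,a\big/\sum_a d_a(x)$ of $\operatorname{conv}A$ has a fixed point $x$. This point lies in $\operatorname{conv}\{a:d_a(x)>0\}$, hence in some $K(a)$ with $d_a(x)>0$, which is absurd. □

## 3 Equilibrium problems

The following notion is due to Balaj et al. (2023).

**Definition 1** The bifunction $f$ has the *finite solvability property* on $D\subseteq X$ if, for every finite $A\subseteq D$,

$$\exists x\in D\ \ \forall a\in A:\ f(x,a)<0\quad\Longrightarrow\quad\exists z\in D\ \ \forall a\in A:\ f(a,z)\le 0.$$

Assumptions (a)–(d) below are assumptions (i), (iii), (iv) and (v) of their Theorem 3. We omit their assumption (ii), that every set $\{y\in X:f(x,y)\le0\}$ is finitely closed.

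**Theorem 2** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $f:X\times X\to\mathbb R$. Suppose that:*

- (a) *the set $\{x\in X:f(x,y)\ge0\}$ is finitely closed for every $y\in X$;*
- (b) *if $A\subseteq X$ is finite, $x\in\operatorname{conv}A$, $y\in X$ and $f(x,y)<0$, then $f(y,a)>0$ for some $a\in A$;*
- (c) *$f$ has the finite solvability property on every section of $X$;*
- (d) *if $D$ is a section, a net $\{x_\alpha\}\subseteq X$ converges to $x\in D$, and $f(x_\alpha,y)\ge0$ for all $\alpha$ and all $y\in D$, then $f(x,y)\ge0$ for all $y\in D$.*

*Then* (EP) *has a solution.*

**Proof** *Step 1: each section $D$ contains a point $x$ with $f(x,y)\ge 0$ for all $y\in D$.*

Suppose not. Then for every $x\in D$ there is $y\in D$ with $f(x,y)<0$, and by (a) the function $f(\cdot,y)$ is negative on a closed neighbourhood of $x$ in $D$. By compactness there are closed sets $B_1,\dots,B_n$ with union $D$ and points $y_1,\dots,y_n\in D$ such that

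$$f(x,y_i)<0,\quad\forall x\in B_i. \tag{1}$$

For $z\in D$ define the closed set

$$K(z)=\bigcup\{B_i:f(y_i,z)>0\}.$$

Let $A\subseteq D$ be finite and $x\in\operatorname{conv}A$, and choose $i$ with $x\in B_i$. By (1) and (b), some $a\in A$ satisfies $f(y_i,a)>0$, so $x\in K(a)$. Thus $K$ is a KKM mapping, and Lemma 1 gives a point $\bar x\in\bigcap_{z\in D}K(z)$.

By (1), assumption (c) applies to the finite set $\{y_i:\bar x\in B_i\}$. It gives $z\in D$ such that $f(y_i,z)\le0$ whenever $\bar x\in B_i$. This says that $\bar x\notin K(z)$, a contradiction.

*Step 2: passage to $X$.*

For each section $D$ put

$$S(D)=\{x\in X:f(x,y)\ge0,\ \forall y\in D\}.$$

Finitely many sections always lie in a single section, so by Step 1 any finitely many sets $S(D)$ have a common point. Since $X$ is compact, some $x_0\in X$ belongs to the closure of every $S(D)$. Given $y\in X$, take $D=X\cap\operatorname{span}\{x_0,y\}$. A net in $S(D)$ converges to $x_0\in D$, and (d) yields $f(x_0,y)\ge0$. □

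**Remark 1** Step 2 is the argument of Brézis et al. (1972), which Balaj et al. (2023) also follow. The idea of taking a finite cover, and applying finite solvability to the members that contain a given point, comes from the proof of Balaj et al. Replacing an open cover by a closed one is a familiar device for passing between the open and closed forms of the KKM lemma (on their equivalence see Lassonde 1990). The simplification lies in the choice of the mapping $K$.

Step 1 does not depend on the dimension of $D$, so it also gives a criterion that makes no reference to sections.

**Corollary 3** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $f:X\times X\to\mathbb R$ satisfies* (b), *that it has the finite solvability property on $X$, and that $\{x\in X:f(x,y)\ge0\}$ is closed for every $y\in X$. Then* (EP) *has a solution.*

**Proof** In the compact Hausdorff space $X$, every neighbourhood of a point contains a closed one. Hence Step 1 applies as written with $D=X$. □

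Recall that $-f$ is pseudomonotone exactly when $f(x,y)<0$ implies $f(y,x)>0$. As Balaj et al. observe, (b) holds if

$$-f\text{ is pseudomonotone and }\{z\in X:f(y,z)\le0\}\text{ is convex for every }y\in X. \tag{2}$$

Indeed, when $f(x,y)<0$ the convex set in (2) omits $x$, so it cannot contain a set $A$ with $x\in\operatorname{conv}A$. Corollary 3 therefore contains both Corollary 4 and Theorem 5 of their paper. It also shows that their Theorem 5 needs neither local convexity of the space nor closedness of the sets in (2).

The following variant of their Example 2 satisfies (a)–(d) but not the omitted assumption.

**Example 1** Let $X=[-1,1]$ and

$$f(x,y)=\begin{cases}-1&\text{if }|x|<1\text{ and }|y|=1,\\ 0&\text{if }|x|<1\text{ and }0<y<1,\text{ or if }|x|=y=1,\\ 1&\text{otherwise.}\end{cases}$$

Each set $\{x:f(x,y)\ge0\}$ is $X$ or $\{\pm1\}$, which gives (a) and (d). If $f(x,y)<0$, then $x\ne1$ and $\{z:f(y,z)\le0\}=\{1\}$. This gives (b), and also finite solvability on $X$ with $z=1$. On the only other section, $\{0\}$, finite solvability is vacuous. So Theorem 2 applies, although $\{y:f(0,y)\le0\}=\{-1\}\cup(0,1]$ is not closed. The solutions are $\pm1$.

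## 4 Relation to Brouwer's theorem

Some existence results follow from the separation of convex sets alone (see Ben-El-Mechaiekh 2015), and one may ask whether Lemma 1 is more than Theorem 2 calls for. The next result shows that any proof of the theorem also proves Brouwer's theorem, up to an elementary computation.

**Proposition 4** *Theorem 2 implies Brouwer's theorem, even when restricted to Euclidean balls and to bifunctions whose sets $\{y:f(x,y)\le0\}$ are closed and convex.*

**Proof** Let $X$ be the closed unit ball of $\mathbb C^n=\mathbb R^{2n}$, with the real inner product. A continuous self-map of $X$ without fixed points gives, by the usual ray construction, a retraction $\rho$ of $X$ onto the unit sphere. Moreover, every nonempty compact convex subset of $\mathbb R^n$ is a retract of $X$ after scaling. It therefore suffices to show that no such $\rho$ exists.

Suppose it does. Put $r(x)=\rho(4x)$ if $\|x\|\le1/4$, and $r(x)=x/\|x\|$ otherwise. Then $r$ is continuous. With $\mathrm i$ the imaginary unit, define

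$$P(x)=\{y\in X:\|y-\mathrm i\,r(x)\|<\tfrac1{10}\},\qquad Q(x)=\{y\in X:\langle y,(1+\mathrm i)r(x)\rangle\ge\tfrac12\}.$$

For a unit vector $u$ we have $\langle u,(1+\mathrm i)u\rangle=\langle \mathrm iu,(1+\mathrm i)u\rangle=1$ and $\|(1+\mathrm i)u\|=\sqrt2$. Since $3\sqrt2/10<1/2$, the set $Q(x)$ contains all points of $X$ within $3/10$ of $r(x)$ or of $\mathrm i\,r(x)$. In particular $P(x)\subseteq Q(x)$. We claim that

$$y\in P(x)\quad\Longrightarrow\quad P(x)\subseteq Q(y)\ \text{ and }\ x\notin Q(y). \tag{3}$$

Let $y\in P(x)$. Then $\|y\|>9/10$, so $\|r(y)-y\|<1/10$ and $\|r(y)-\mathrm i\,r(x)\|<1/5$. Hence $P(x)$ lies within $3/10$ of $r(y)$, which proves the inclusion. If $\|x\|\le1/4$, then $\langle x,(1+\mathrm i)r(y)\rangle\le\sqrt2/4<1/2$. Otherwise $x$ is a positive multiple of $r(x)$, and $r(x)$ is within $1/5$ of $-\mathrm i\,r(y)$, so that

$$\langle r(x),(1+\mathrm i)r(y)\rangle<-1+\sqrt2/5<0.$$

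In both cases $x\notin Q(y)$, which proves (3).

Let $f(x,\cdot)$ equal $-1$ on $P(x)$, $0$ on $Q(x)\setminus P(x)$, and $1$ elsewhere. The sets $\{x:f(x,y)\ge0\}$ are closed because $r$ is continuous, so (a) and (d) hold. The sets $\{y:f(x,y)\le0\}=Q(x)$ are closed and convex, so (3) gives (2) and hence (b). If $A\subseteq P(x)$ is finite, then by (3) any $z\in A$ satisfies $f(a,z)\le0$ for all $a\in A$. This gives (c). Theorem 2 now provides a solution $x_0$, contradicting $f(x_0,\mathrm i\,r(x_0))=-1$. □

## 5 Conclusions

The main theorem of Balaj et al. (2023) follows from one application of the KKM lemma on each section and the usual compactness argument. The proof uses no semicontinuity of set-valued mappings and no closedness in the second variable of the bifunction. Its one topological ingredient is Brouwer's theorem, which the criterion in turn implies.
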